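# A DIRECT PROOF THAT LINEAR ESTIMATORS ARE OPTIMAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Suppose that a real linear functional is to be estimated on a convex balanced set from linear information, given in a normed space with error at most $\epsilon>0$. Micchelli showed that if some continuous linear estimator has finite error, then one such estimator is optimal among all algorithms. We give a short proof of this theorem which rests only on Zorn's lemma and the connectedness of the real line. It uses no minimax, separation or Hahn–Banach theorem. The same argument gives Smolyak's theorem on exact finite dimensional information.

## Section 1. Introduction

An unknown element $x$ of a real linear space $X$ lies in a given set $K$, and we want the value $Nx$ of a functional $N$. What we are told is a vector $y$, in a real normed space $Y$, which lies within $\epsilon$ of $Ix$. Here $I$ is a given mapping of $X$ onto $Y$. The situations that can arise thus form the set

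$$S=\{(x,y)\in K\times Y:\ \|Ix-y\|\le\epsilon\}. \tag{1.1}$$

Any function $A:Y\to R$ may serve as an algorithm. Its error, and the least error, are

$$E(A)=\sup\{|Nx-Ay| : (x,y)\in S\},\qquad E=\inf_A E(A), \tag{1.2}$$

and $A$ is *optimal* if $E(A)=E$. These are the definitions of Micchelli [11], who writes the data as $y=Iz$. His main theorem says that a continuous linear functional is optimal when $N$ and $I$ are linear, $K$ is convex and balanced, $\epsilon>0$, and some continuous linear functional has finite error.

The proofs known to us translate this problem into one which a duality theorem can solve. In this paper we work with the estimator itself. We enlarge its domain one dimension at a time, in the manner of Helly, Hahn and Banach. The value assigned to a new vector may be too small or too large. Convexity prevents it from being both, and connectedness then provides a value which is neither.

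## Section 2. Construction of an Optimal Estimator

Our standing hypotheses are these.

(2.1) $N$ is linear, $I$ is linear and onto, and $K$ is nonempty, convex and balanced.

(2.2) $E<\infty$.

Condition (2.2) follows from the assumption in [11] that $E(A)<\infty$ for some $A$ in the norm dual $Y^*$. By (2.1), the set $S$ is convex, $S=-S$, and $(0,y)\in S$ whenever $\|y\|\le\epsilon$. We put

$$E_0=\sup\{|Nx| : (x,0)\in S\}=\sup\{|Nx| : x\in K,\ \|Ix\|\le\epsilon\}.$$

### Inaccurate information

**Theorem 2.1** (Micchelli [11, Theorem 2.1]). *Assume (2.1), (2.2) and $\epsilon>0$. Then there is an $L\in Y^*$ with $E(L)=E=E_0$.*

**Proof.** If $(x,0)\in S$ then $(-x,0)\in S$, so every algorithm $A$ satisfies

$$2|Nx|\le|Nx-A(0)|+|-Nx-A(0)|\le 2E(A).$$

Hence $E_0\le E<\infty$.

Say that a linear functional $L$, defined on a subspace $M$ of $Y$, *fails* at $(x,y)\in S$ if $y\in M$ and $Nx-Ly>E_0$. The zero functional on $\{0\}$ never fails, by the definition of $E_0$. The union of a chain of functionals which never fail also never fails. By Zorn's lemma there is a functional $L:M\to R$ which never fails and is maximal under extension.

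Suppose $M\ne Y$, and take $v\notin M$ with $\|v\|=\epsilon$. For real $c$, extend $L$ by

$$L_c(m+sv)=Lm+sc,\qquad m\in M,\ s\in R.$$

Call $c$ *too small* if $L_c$ fails at some point $(x,m+sv)$ with $s>0$, and *too large* if it fails at some such point with $s<0$. These two sets of numbers have the following properties.

i) *They are open*, since failure at a given point is the strict inequality $Nx-Lm-sc>E_0$.

ii) *They are nonempty*, since $L_c$ fails at $(0,v)$ when $c<-E_0$ and at $(0,-v)$ when $c>E_0$.

iii) *They are disjoint.* The points at which $L_c$ fails form a convex set. If this set had a point with $s>0$ and a point with $s<0$, it would have one with $s=0$, and $L$ itself would fail there.

As $R$ is connected, some $c$ is neither too small nor too large. Then $L_c$ never fails, contrary to the maximality of $L$.

Thus $M=Y$. Since $S=-S$, we have $|Nx-Ly|\le E_0$ on $S$, and so $E(L)\le E_0\le E\le E(L)$. Taking $x=0$ gives $\|L\|\le E_0/\epsilon$. ∎

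**Remark 2.1.** The duality formula of [11] follows at once. For $L\in Y^*$ and $y=Ix+e$ we have $Nx-Ly=(Nx-LIx)-Le$. Here $x\in K$ and $e$ vary independently, and $e$ ranges over the ball of radius $\epsilon$. Therefore

$$E(L)=\sup_{x\in K}|Nx-LIx|+\epsilon\|L\|. \tag{2.3}$$

Under the hypotheses of Theorem 2.1, the right side of (2.3) attains its minimum over $Y^*$, and the minimum is $E_0$.

### Relation to earlier proofs

For finitely many exact data the result goes back to Smolyak [14], and Bakhvalov [1] gives a proof by a supporting hyperplane. Finitely many inexact data were treated by Marchuk and Osipenko [10]. For general treatments see Micchelli and Rivlin [12] and Magaril-Il'yaev and Osipenko [9]. The proof in [11] applies an inf-sup theorem to a Lagrangian on $Y^*\times K$, using the weak\* compactness of balls in $Y^*$.

The simplest earlier argument that we know combines the dominated extension theorem with the device of regarding the pair $(x,e)$ as the unknown. For finitely many data, see Foucart [4, Sections 2.1 and 2.3], and also [3, Section 3.1] and [5, Proposition 6]. In the present setting it has the following steps.

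a) Pass to $(\operatorname{span}K)\times Y$, and show that $p(x,e)=E_0\max(|x|_K,\|e\|/\epsilon)$ is a seminorm there, where $|\cdot|_K$ is the Minkowski functional of $K$.

b) Show by scaling that $Nx\le p(x,e)$ on the subspace $Ix+e=0$.

c) Extend $(x,e)\mapsto Nx$ from this subspace to a linear functional $F\le p$. This is the Hahn–Banach theorem. Its usual proof consists of Zorn's lemma and a one dimensional step, in which one solves for the new value and checks that every lower bound lies below every upper bound.

d) Factor $Nx-F(x,e)$ through $Ix+e$ to obtain $L$, and convert $F\le p$ into a bound for $E(L)$.

The proof of Theorem 2.1 has nothing corresponding to a), b) or d). It keeps the outline of the proof of c), but i)–iii) take the place of the computation. Both arguments need the easy bound $E_0\le E$ and the final line on continuity. Thus the whole proof is about as long as the earlier reduction to the Hahn–Banach theorem, and it leaves no such theorem to be proved. Example 2.1 below shows that the norm preserving form of that theorem is in fact a special case of Theorem 2.1.

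The ingredients of our argument are classical. The bound $E_0\le E$ is proved as in [11]. Extension by one dimension at a time is due to Helly [7], Hahn [6] and Banach [2]. Connectedness is used in a similar way in a standard proof of the geometric Hahn–Banach theorem [13, Chapter II, §3], and in elementary proofs of minimax theorems such as Komiya's [8]. What we contribute is their direct application to partially defined estimators, which we have not found in the literature.

### Exact information

In [11, Corollary 2.1], Smolyak's theorem is obtained for absorbing $K$ by a separate passage to the limit $\epsilon\to0^+$. Here it suffices to choose $v$ differently.

**Theorem 2.2.** *Assume (2.1), (2.2) and $\epsilon=0$. Then there is a linear functional $L$ on $Y$ with $E(L)=E=E_0$. It is continuous if $Y$ is finite dimensional.*

**Proof.** As before, $E_0\le E<\infty$, and there is a maximal $L:M\to R$ which never fails. Suppose that $v=Ix_0\notin M$ for some $x_0\in K$. Then $L_c$ fails at $(x_0,v)$ when $c<Nx_0-E_0$, and at $(-x_0,-v)$ when $c>Nx_0+E_0$. This proves ii). The proofs of i) and iii) are unchanged, so we again contradict maximality.

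Hence $IK\subset M$, that is, $y\in M$ for every $(x,y)\in S$. No linear extension of $L$ can then fail, so $M=Y$. Since $S=-S$, we get $E(L)\le E_0\le E\le E(L)$. Finally, every linear functional on a finite dimensional normed space is continuous. ∎

**Remark 2.2.** When $Y$ is finite dimensional, neither proof needs Zorn's lemma, since we may take $M$ of largest possible dimension. When $Y$ is infinite dimensional and $\epsilon=0$, a continuous optimal linear estimator need not exist; see the first example in [11].

### An example

**Example 2.1.** Let $f$ be a linear functional of norm one on a subspace $Z$ of a real normed space $Y$. Choose

$$X=Z\times Y,\quad I(z,y)=z+y,\quad N(z,y)=fz,\quad K=\{(z,0):\|z\|\le2\},\quad\epsilon=1.$$

Then (2.1) holds, the zero algorithm has error $2$, and $E_0=1$. Let $L$ be given by Theorem 2.1, and let $\delta$ be the norm of $f-L$ on $Z$. By (2.3),

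$$2\delta+\|L\|=1=\|f\|\le\delta+\|L\|.$$

Hence $\delta=0$ and $\|L\|=1$, so $L$ is a norm preserving extension of $f$. The Hahn–Banach theorem for real normed spaces is therefore contained in Theorem 2.1, which is our reason for not quoting it in the proof.
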